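# When Is the Gradient of Algebraic Model Counting Cheap?

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation computes the gradient of an algebraic model count at the cost of evaluating a compiled circuit. We ask whether the gradient is also as cheap as the *best* circuit for the count, as the Baur–Strassen theorem guarantees over the reals. We answer this for a class of commutative semirings that includes all naturally ordered ones and all of characteristic zero. The answer depends only on whether the semiring satisfies an identity $x_1\cdots x_r=x_1\cdots x_r\cdot q$, where $q$ has no constant term. If it does not, knowledge compilation gives the smallest circuits, and the gradient costs at most four times the count. If it does, there are formulas on $N$ variables whose count takes $O(N\log^2N)$ operations and whose gradient takes $\Omega(N^2/\log^5N)$. In this second case, which includes the Boolean and fuzzy semirings, compilation can also be exponentially worse than the best circuit. These bounds are unconditional. As an application, CNF encodings that maintain domain consistency can require almost quadratically more space than encodings that only detect inconsistency.

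## 1 Introduction

Algebraic model counting (AMC) treats satisfiability, counting, probabilistic inference and optimization as one task, evaluated in different semirings (Kimmig, Van den Broeck, and De Raedt 2017). Maene and De Raedt (2025) carried this view over to learning. They define the gradient $\nabla\mathrm{AMC}$ as the vector of all conditioned counts, and compute it in any semiring with one backward pass over a compiled circuit.

This does not yet show that learning is as cheap as inference, because a particular semiring may admit much smaller circuits than a knowledge compiler can produce. Over the reals, the theorem of Baur and Strassen (1983) closes this gap: every circuit for a polynomial can be differentiated with constant overhead. In other semirings, a circuit can compute the right function through the wrong polynomial. For instance, $x\cdot x$ equals $x$ in the Boolean semiring, but its formal derivative $x+x$ is wrong at $x=0$. The generic remedy is to run inference again for every literal.

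Our goal is to determine *in which semirings the gradient is as cheap as the count*. We find only two possibilities. Either the overhead is constant, or running inference once per literal is optimal in the worst case, up to logarithmic factors. The boundary is not given by finiteness or by idempotence. Counting capped at three has cheap gradients, while counting capped at two does not.

Our contributions are as follows.

1. We characterize the semirings with cheap gradients by one algebraic condition. The characterization covers every semiring in Table 1 of Maene and De Raedt (2025).
2. For every semiring on the other side of the boundary, we prove an almost quadratic separation between the count and its gradient.
3. We show that the same condition decides whether knowledge compilation is exactly optimal or can lose an exponential factor.
4. We show that the standard conversion from consistency checking to propagation is almost optimal for CNF encodings.

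For $\mathbb F_2$, which lies outside the characterization, we show that cheap gradients would give an exponential speed-up for parity counting.

## 2 Preliminaries

### 2.1 Algebra

All semirings are commutative and satisfy $0\neq1$. We write $+,\cdot,0,1$ for $\oplus,\otimes,e^\oplus,e^\otimes$, and read an integer $i\ge0$ as a sum of $i$ ones. A semiring is *idempotent* if $1+1=1$. It is *absorptive* if $1+x=1$ for all $x$, which implies that it is idempotent.

Write $a\le b$ if $a+c=b$ for some $c$. Both operations are monotone for this preorder. The semiring is *naturally ordered* if $\le$ is antisymmetric. In an idempotent semiring, $a\le b$ is equivalent to $a+b=b$.

**Definition 1 (Aperiodic Semiring).** A semiring $S$ is *aperiodic* if, whenever two integers $i<j$ are equal in $S$, also $i=i+1$ in $S$.

Naturally ordered semirings are aperiodic, and so are semirings in which all integers are distinct. In an aperiodic semiring, no positive integer equals $0$, and an integer $j\ge2$ can equal $1$ only if $S$ is idempotent.

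### 2.2 Algebraic Model Counting

Let $\phi$ be a formula on $N\ge1$ variables. We treat the literals $v$ and $\bar v$ as separate indeterminates, and identify an interpretation with the product of its literals.

**Definition 2 (Count and Gradient).** The *count* of $\phi$ is the polynomial
$$f_\phi=\sum_{I\models\phi}\ \prod_{x\in I}x .$$
Its value at a labelling $\alpha$ of the literals by elements of $S$ is $\mathrm{AMC}(\phi;\alpha)$. The *gradient* $\nabla\mathrm{AMC}(\phi;\alpha)$ consists of the values of the $2N$ polynomials $\partial f_\phi/\partial x$.

The entry for $x$ is the count of the conditioned formula $\phi|x$ over the remaining variables. It can be obtained from $f_\phi$ by labelling $x$ with $1$ and its negation with $0$.

### 2.3 Circuits

A *circuit* has literals and the constants $0,1$ as leaves, and binary sums and products as gates. Its size is its number of gates. We impose no structural properties.

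**Definition 3 (Overhead).** Let $L_S(\phi)$ be the least size of a circuit that outputs $\mathrm{AMC}(\phi;\alpha)$ for every labelling $\alpha$ in $S$. Define $L_S(\nabla\phi)$ likewise for the gradient. The *overhead* $\rho_S(N)$ is the largest ratio $L_S(\nabla\phi)/L_S(\phi)$ over formulas with at most $N$ variables and $L_S(\phi)\ge1$.

Conditioning on each literal in turn gives $\rho_S(N)\le2N$. Constants in asymptotic notation may depend on $S$.

A Boolean circuit over literals is a *DNNF* if the children of every conjunction mention disjoint variables. It is *smooth* if the children of every disjunction mention the same variables. It is *deterministic*, or a *d-DNNF*, if the children of every disjunction share no model (Darwiche and Marquis 2002).

For satisfiable $\phi$, let $\mathrm{KC}_S(\phi)$ be the least size of a smooth DNNF for $\phi$ that mentions all variables and, unless $S$ is idempotent, is deterministic. Such a circuit computes the count in $S$ (Kimmig, Van den Broeck, and De Raedt 2017), so $L_S(\phi)\le\mathrm{KC}_S(\phi)$.

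## 3 Collapsing Semirings

The deciding property is whether a product can be rewritten using only terms of higher degree.

**Definition 4 (Collapse).** A semiring *collapses* if, for some $r\ge1$ and some $q\in\mathbb N[x_1,\dots,x_r]$ without constant term, it satisfies the identity
$$x_1\cdots x_r=x_1\cdots x_r\cdot q(x_1,\dots,x_r).$$

**Theorem 1.** *Let $S$ be an aperiodic semiring.*

*(a) If $S$ does not collapse, then $\rho_S(N)\le4$, and $L_S(\phi)=\mathrm{KC}_S(\phi)$ for every satisfiable $\phi$.*

*(b) If $S$ collapses, then $\rho_S(N)=\Omega(N/\log^7N)$. Moreover, for infinitely many $N$ there is a formula on $N$ variables with $L_S(\phi)=O(N^2)$ and $\mathrm{KC}_S(\phi)=2^{\Omega(N)}$.*

Theorem 1 is the combination of Theorems 2, 3 and 4 below. The first step is to bring an arbitrary collapsing identity into a normal form.

**Lemma 1.** *Let $S$ be aperiodic and collapsing. Then $2=3$ in $S$, and $S$ is naturally ordered. There are integers $\omega\ge1$ and $k\ge0$ such that $S$ satisfies*
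$$x^{2\omega}=x^\omega,\qquad x^{\omega+1}\le x,\tag{1}$$
$$x_0\cdots x_k=x_0\cdots x_k\,(x_0^\omega+\dots+x_k^\omega).\tag{2}$$
*If $S$ is not idempotent, one can take $k=0$.*

*Proof.* In appendix. ∎

For a collapsing $S$, we fix $\omega$ and then take the least $k$ for which (2) holds. Thus $x^{\omega+1}=x$ when $k=0$, and $S$ is idempotent when $k\ge1$. As exponents and coefficients are both bounded, every finitely generated subsemiring of $S$ is finite.

Say that $b$ *absorbs* $a$ if $a+b=b$. In that case $bc$ absorbs $ac$, and $b+c$ absorbs $a$. A sum of elements absorbed by $b$ is again absorbed by $b$.

**Lemma 2.** *Let $S$ be aperiodic and collapsing. Then $t_1+\dots+t_s$ absorbs every monomial in $t_1,\dots,t_s$ that involves at least two of them and has degree congruent to $1$ modulo $\omega$.*

*Proof.* Let $t$ be the sum, $\mu$ the monomial and $d$ its degree. If $S$ is idempotent, then $\mu\le t^d\le t$. If $k=0$, then
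$$t\le t+\mu=t_1^d+\dots+t_s^d+\mu\le t^d=t .\qquad∎$$

Table 1 applies the criterion. "Counting capped at $c$" is arithmetic on $\{0,\dots,c\}$ with larger results replaced by $c$. "Saturating min-plus" is $(\{0,\dots,k,\infty\},\min,+)$ with sums above $k$ replaced by $\infty$.

| Semiring | Collapses | Reason | Overhead |
|---|---|---|---|
| Nat, Prob, Log, Grad, Sens | no | $2\ne3$ | at most 4 |
| Counting capped at 3 | no | $2\ne3$ | at most 4 |
| Viterbi, Tropical | no | (1) fails | at most 4 |
| Bool, Fuzzy, Obdd | yes | $x=x^2$ | $N^{1-o(1)}$ |
| Counting capped at 2 | yes | $x=x^2$ | $N^{1-o(1)}$ |
| Saturating min-plus | yes | (2) holds | $N^{1-o(1)}$ |

*Table 1: The dichotomy for some common semirings.*

## 4 Cheap Gradients

Without a collapsing identity, every correct circuit contains a compiled circuit. We extract it with the lower envelope argument of Jerrum and Snir (1982).

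**Theorem 2.** *Let $S$ be aperiodic and not collapsing. For every satisfiable $\phi$, we have $L_S(\phi)=\mathrm{KC}_S(\phi)$ and $L_S(\nabla\phi)\le4L_S(\phi)$.*

*Proof.* Take a smallest circuit for the count, and let $p$ be the polynomial it computes over $\mathbb N$. Label the literals of some monomial of $p$ with $1$ and all others with $0$. The output is a positive integer, hence nonzero in $S$. So every monomial of $p$ is divisible by a model. In particular, all monomials have degree at least $N$, and those of degree $N$ are models.

Fix a model $x_1\cdots x_N$ and set all other literals to $0$. Then $p$ becomes $x_1\cdots x_N(c+q)$, where $c\in\mathbb N$ and $q$ has no constant term. This equals $x_1\cdots x_N$ on $S$. Since $S$ does not collapse, $c\ge1$. If $S$ is not idempotent, evaluating at all ones also gives $c=1$.

Now remove the nodes that compute the zero polynomial. Whenever the two children of a sum have different minimum degrees, replace the sum by the child with the smaller one. There is no cancellation over $\mathbb N$, so every remaining node computes the lowest-degree part of its former polynomial. Next, bypass all multiplications by positive integers and discard unused nodes. This keeps the coefficients positive and does not increase them. The monomials of the output are now exactly the models. If $S$ is not idempotent, all their coefficients are $1$.

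For each node $g$, there is a monomial $\kappa$ such that $\kappa$ times the polynomial of $g$ is part of the output, with multiplicities. Hence every monomial of $g$ is an assignment to exactly the variables missing from $\kappa$. This makes the circuit a smooth DNNF. If all output coefficients are $1$, the children of a sum share no monomial, so the circuit is deterministic. Therefore $\mathrm{KC}_S(\phi)\le L_S(\phi)$.

The formal derivatives of this circuit equal the gradient in $S$. If the circuit has $s$ gates, backpropagation adds at most one product for each of the $2s$ wires. It also adds at most $s$ sums, because these wires leave at least $s$ different nodes. The total is at most $4s$. ∎

## 5 Expensive Gradients

**Theorem 3.** *Let $S$ be aperiodic and collapsing. For every large power of two $n$, there is a formula $\phi$ on $\Theta(n)$ variables with*
$$L_S(\phi)=O(n\log^2n)\qquad\text{and}\qquad L_S(\nabla\phi)=\Omega(n^2/\log^5n).$$
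*If $S$ is absorptive, the first bound improves to $O(n\log n)$.*

**Example 1.** Let $A$ be a Boolean matrix. Consider the constraint that at most one $z_i$ is true, exactly one $y_j$ is true, and $z_i\wedge y_j$ is allowed only if $A_{ij}=1$. In the Boolean semiring, the count tests whether a partial assignment extends to a model. If no $z_i$ has been set to true, we can set them all to false and ignore $A$. Otherwise, we need just one row of $A$. The gradient tests every $z_i$, so it needs all rows.

A circuit cannot branch between these cases, and in a general semiring it has to return exact values. Our circuits therefore produce some wrong monomials. We give the formula additional *escape models*, chosen so that they absorb the wrong monomials in the count but do not hide the matrix from the gradient.

### 5.1 One Row versus All Rows

Let $n=2^m$. Grinchuk and Sergeev (2011, Corollary 1 and the subsequent remark) show that there is a set $B\subseteq\mathbb Z_n$ for which the symmetric matrix
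$$A_{ij}=1\iff i+j\in B$$
has $\Omega(n^2/\log^3n)$ ones and no all-ones $K\times K$ submatrix, where $2\le K=O(\log n)$. We fix this matrix. Selecting one of its rows is cheap.

**Lemma 3.** *A circuit of size $O(n\log n)$ with inputs $(c_i)_{i\in\mathbb Z_n}$ computes, for all $j\in\mathbb Z_n$, polynomials over $\mathbb N$ of the form*
$$R_j(c)=\sum_iA_{ij}\,c_i^m+\text{monomials involving at least two different }c_i .$$

*Proof.* Let $\sigma_{r,\beta}$ be the sum of the $c_i$ for which bit $r$ of $i$ is $\beta$. Put $V^0_j=1$ for $j\in B$ and $V^0_j=0$ otherwise. For $0\le r<m$, compute
$$V^{r+1}_j=\sigma_{r,0}V^r_j+\sigma_{r,1}V^r_{j+2^r}.$$
Then $R_j:=V^m_j=\sum_sA_{sj}\prod_r\sigma_{r,s_r}$, where $s_r$ is bit $r$ of $s$. The only pure power in $\prod_r\sigma_{r,s_r}$ is $c_s^m$, and it occurs once. ∎

Testing all rows against a vector is expensive.

**Lemma 4.** *Fix a finite subsemiring $T$ of a naturally ordered semiring, and elements $\theta,\tau\in T$ with $\tau\neq0$. Consider a circuit with constants from $T$, inputs $y_j\in\{0,\tau\}$ and outputs $o_i$. Suppose that $\theta\le o_i$ holds exactly when $y_j=\tau$ for some $j$ with $A_{ij}=1$. Then the circuit has $\Omega(n^2/\log^5n)$ gates.*

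*Proof.* In appendix. ∎

Both constructions use blocks of $n$ variables. For a block $z$ and a set $I\subseteq\mathbb Z_n$, write
$$Z_I=\prod_{i\in I}z_i\prod_{i\notin I}\bar z_i,\qquad Z_i=Z_{\{i\}},$$
and likewise for other blocks. The values $Z_\emptyset$, $Z_i$ and $\sum_{i'\ne i}Z_{\{i,i'\}}$ can be computed for all $i$ with $O(n)$ gates. It suffices to maintain the counts of "none true" and "exactly one true" on every prefix and suffix of the block.

### 5.2 Absorptive Semirings

Suppose that $1+x=1$ for all $x$. Then $S$ is idempotent, and $ab\le a$ for all $a,b$.

**The formula.** Use blocks $z^0,\dots,z^k$ and $y$, and let $P_i=\prod_{l=0}^kZ^l_i$. The *main models* are $P_iY_j$ with $A_{ij}=1$. The escape models are obtained from any $P_iY_j$, whatever the value of $A_{ij}$, by making one of the following changes:

- replace $Z^0_i$ by $Z^0_\emptyset$;
- for one $l\ge1$ and one $i'\ne i$, replace $Z^l_i$ by $Z^l_{\{i,i'\}}$.

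The sum $E$ of the escape models takes $O(n)$ gates.

**The count.** Put $c^l_i=(Z^l_i)^\omega$ and
$$F=\Big(\sum_iP_i\Big)\sum_{l=0}^k\sum_jR_j(c^l)\,Y_j .$$
This takes $O(n\log n)$ gates. We claim that $E+F=f_\phi$ on $S$.

If $A_{ij}=1$, then (1) and (2) give $P_iY_j=\sum_lP_iY_j(c^l_i)^m\le F$. Hence $f_\phi\le E+F$.

Conversely, every term of $F$ has the form $P_iY_j\mu$, where $\mu$ is a monomial of some $R_j(c^l)$. If $\mu=(c^l_i)^m$, then $A_{ij}=1$ and the term is a multiple of a main model. Otherwise, $\mu$ contains some $c^l_{i'}$ with $i'\ne i$. The monomial $Z^l_iZ^l_{i'}$ is divisible by both $Z^l_\emptyset$ and $Z^l_{\{i,i'\}}$, so the term is a multiple of an escape model. In either case the term is at most $f_\phi$. This proves the claim.

**The gradient.** We first choose $a_1,\dots,a_k\in S$ such that
$$a:=a_1\cdots a_k\ \not\le\ b:=a\,(a_1+\dots+a_k).$$
For $k=0$, this says $1\not\le0$. For $k\ge1$, the minimality of $k$ gives elements with $a\ne a\sum_la_l^\omega$. These satisfy $a\not\le b$, since otherwise
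$$a\le a\Big(\sum_la_l\Big)^{k\omega}\le a\sum_la_l^\omega\le a .$$

Label all negative literals and all $z^0_i$ with $1$. For $l\ge1$, label all $z^l_i$ with $a_l$. Let $y_j\in\{0,1\}$. Then
$$\frac{\partial f_\phi}{\partial z^0_i}=a\sum_jA_{ij}y_j+b\sum_jy_j .$$
This is at least $a$ exactly when $y_j=1$ for some $j$ with $A_{ij}=1$. Lemma 4 applies with $\theta=a$, $\tau=1$, and $T$ generated by $a_1,\dots,a_k$. This proves Theorem 3 for absorptive semirings.

### 5.3 Non-Absorptive Semirings

Now suppose that $1+t\ne1$ for some $t$. A model need no longer absorb its multiples, so a different construction is required.

**The formula.** Use two blocks $z$ and $y$. The main models are $Z_iY_j$ with $A_{ij}=1$. The escape models are $Z_\emptyset Y_\emptyset$, all $Z_iY_\emptyset$, and all $Z_\emptyset Y_j$. Their sum $E$ takes $O(n)$ gates.

**The count.** Choose a family $\mathcal H$ of subsets of $\mathbb Z_n$ with the following property: for every $i$ and every set $J$ of $k$ other elements, some member contains $i$ and avoids $J$. For $k=0$, take $\mathcal H=\{\mathbb Z_n\}$. For $k\ge1$, a family of $O(\log n)$ uniformly random subsets works, as it fails with probability at most $n^{k+1}(1-2^{-k-1})^{|\mathcal H|}$.

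For $H\in\mathcal H$, define
$$c^H_i=\prod_{i'\in H\setminus\{i\}}\bar z_{i'}^{\,\omega}\quad\text{if }i\in H,\qquad c^H_i=0\quad\text{otherwise}.$$
Define $d^H_j$ in the same way from the block $y$. Each block selects a row of $A$ for the other:
$$F=\sum_{H,G\in\mathcal H}\Big(\sum_{i\in H}Z_i\,R_i(d^G)\Big)\Big(\sum_{j\in G}Y_j\,R_j(c^H)\Big).$$
Using prefix and suffix products for $c^H$ and $d^G$, this takes
$$O(|\mathcal H|\,n\log n+|\mathcal H|^2n)=O(n\log^2n)$$
gates. We again claim that $E+F=f_\phi$ on $S$.

A term of $F$ has the form $Z_iY_j\mu\nu$ with $i\in H$ and $j\in G$. Here $\mu$ is a monomial of $R_j(c^H)$, and $\nu$ is a monomial of $R_i(d^G)$. We ignore terms that contain a factor defined to be $0$. Call $\mu$ *correct* if it is $(c^H_i)^m$, and call $\nu$ *correct* if it is $(d^G_j)^m$. If at least one of them is correct, then $A_{ij}=1$.

*Terms with both factors correct.* For a pair with $A_{ij}=1$, these terms sum to
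$$\Big(Z_i\sum_{H\ni i}c^H_i\Big)\Big(Y_j\sum_{G\ni j}d^G_j\Big).$$
We show that the first factor equals $Z_i$; the second then equals $Y_j$ by symmetry. For $k=0$, this follows from $x^{\omega+1}=x$.

Let $k\ge1$. Every $Z_ic_i^H$ is at most $Z_i$ by (1). For the other direction, repeatedly apply (2) to $k+1$ negative literals of $Z_i$ that have not yet received an $\omega$-th power. This writes $Z_i$ as a sum of terms
$$Z_i\prod_{i'\notin J\cup\{i\}}\bar z_{i'}^{\,\omega},\qquad|J|=k,\ i\notin J .$$
By (1), such a term is at most $Z_ic^H_i$ for any $H$ that contains $i$ and avoids $J$. Idempotence now gives equality.

So $E$ and the terms with both factors correct add up to exactly $f_\phi$.

*All other terms.* It remains to show that $f_\phi$ absorbs these. Write $Z_iY_j=z_iy_jW$, where $W$ is the product of all negative literals except $\bar z_i$ and $\bar y_j$.

An incorrect $\mu$ contains some $c^H_{i'}$ with $i'\ne i$, and therefore contains $\bar z_i^{\,\omega}$. A correct $\mu$ does not contain $\bar z_i$. The same holds for $\nu$ and $\bar y_j$. All remaining factors of $\mu\nu$ are $\omega$-th powers of literals of $W$. We may delete them: for $k=0$ this does not change the term, and for $k\ge1$ it can only increase the term in an idempotent semiring. By (1), three cases remain.

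- **Only $\mu$ is incorrect.** The term is $z_i\bar z_i^{\,\omega}y_jW$, and $A_{ij}=1$. By Lemma 2, it is absorbed by $(z_i+\bar z_i)y_jW=Z_iY_j+Z_\emptyset Y_j$.
- **Only $\nu$ is incorrect.** This case is symmetric.
- **Both are incorrect.** The term is
$$z_iy_j\bar z_i^{\,\omega}\bar y_j^{\,\omega}W=(z_i\bar y_j)(\bar z_iy_j)(\bar z_i\bar y_j)^{\omega-1}W .$$
By Lemma 2, it is absorbed by $Z_iY_\emptyset+Z_\emptyset Y_j+Z_\emptyset Y_\emptyset$.

In each case the absorbing sum consists of distinct models of $\phi$. This proves the claim.

**The gradient.** Label all negative literals and all $z_i$ with $1$, and let $y_j\in\{0,t\}$. Then
$$\frac{\partial f_\phi}{\partial z_i}=1+\sum_jA_{ij}y_j .$$
As $S$ is naturally ordered, $1+t\not\le1$. Lemma 4 applies with $\theta=1+t$, $\tau=t$, and $T$ generated by $t$. This completes the proof of Theorem 3. ∎

### 5.4 Marginals and Constants

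In both constructions, the literals we differentiate by have label $1$. The lower bound therefore also holds for the marginals $\mathrm{AMC}(\phi\wedge x;\alpha)$.

For finite $S$, the lower bound allows arbitrary constants in the circuit, as we can take $T=S$. The same is true for bounded distributive lattices such as Fuzzy and Obdd. There, a homomorphism onto $\{0,1\}$ turns a circuit for the gradient into one over Bool.

## 6 Compilation, Propagation, and Parity

**Knowledge compilation.** By Theorem 2, nothing is lost by compiling when the semiring does not collapse. Escape models show that the loss is exponential in every other aperiodic semiring.

**Theorem 4.** *Let $S$ be aperiodic and collapsing. For infinitely many $N$, there is a formula $\phi$ on $N$ variables such that $L_S(\phi)=O(N^2)$, while every DNNF for $\phi$ has size $2^{\Omega(N)}$.*

*Proof.* In appendix. ∎

**Unit propagation.** A CNF *encoding* of $\phi$ may use existentially quantified auxiliary variables. Consider partial assignments to the variables of $\phi$. The encoding *detects inconsistency* if unit propagation finds a conflict whenever the assignment extends to no model. It *maintains domain consistency* if, in all other cases, unit propagation also derives every implied literal of $\phi$.

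Bessiere et al. (2009) obtain the second property from the first by copying the encoding once per literal. This corresponds to computing the Boolean gradient by repeated inference, and it is almost optimal.

**Corollary 1.** *The constraint of Example 1, with the matrix of Section 5.1, has an encoding with $O(n\log n)$ literal occurrences that detects inconsistency. Every encoding of it that maintains domain consistency has $\Omega(n^2/\log^5n)$ literal occurrences.*

*Proof.* In appendix. ∎

**The binary field.** The field $\mathbb F_2$ collapses but is not aperiodic, and its circuits are general Boolean circuits. An analogue of Theorem 3 would give a superlinear circuit lower bound for a polynomial-time function, namely the map from a circuit and a labelling to the gradient. We do not prove such a bound. We do show what any polynomial saving over repeated inference would imply.

**Theorem 5.** *Suppose that $\rho_{\mathbb F_2}(N)=O(N^\delta)$ for some $\delta\ge0$. Then, for all $c,\varepsilon>0$, there are Boolean circuits of size $O(2^{(\delta+\varepsilon)m})$ that take as input a CNF with $m$ variables and at most $m^c$ clauses of any width, and output the parity of its model count.*

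*Proof.* In appendix. ∎

We know of no such circuits with exponent below $1$. We state the result only as an implication, since a refutation of the counting exponential-time hypothesis has recently been announced (arXiv:2612.34699).

## 7 Related Work

**Gradients & Semirings.** Darwiche (2003) obtains conditional probabilities by differentiating compiled circuits. Shih et al. (2019), Du et al. (2023), and Maene and De Raedt (2025) develop backward passes in algebraic settings. The Baur–Strassen theorem holds in any semiring for the formal polynomial of a circuit (see Jukna 2015, Remark 7). These results are consistent with ours, because we compare the gradient with every circuit that computes the right values. Ramya and Shastri (2025) show that Baur–Strassen fails for formulas and planar circuits. That failure comes from restricting the shape of the circuit, which we leave free.

**Semirings & Circuit Size.** For the counting and tropical semirings, Theorem 2 essentially goes back to Jerrum and Snir (1982). See also Jukna (2015), and de Colnet and Mengel (2021) for the connection with knowledge compilation. For Bool, Theorem 4 already follows from the lower bound of Bova et al. (2014) for monotone CNFs. What is new here is the exact criterion, together with the constructions that apply to every collapsing semiring.

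**Monotone Complexity.** Lemma 4 adapts the lower bounds for Boolean sums by Nechiporuk (1969), Mehlhorn (1979), and Pippenger (1980), and uses the matrices of Grinchuk and Sergeev (2011). The circuit of Lemma 3 is a standard barrel shifter. Escape models are related to the slice functions of Berkowitz (1982), where extra accepted inputs allow a monotone circuit to simulate negation.

**Propagation.** Bessiere et al. (2009) relate CNF encodings to monotone circuits, and show that consistency checking and propagation are polynomially equivalent. Kučera and Savický (2019) construct propagation complete encodings from smooth DNNFs. We are not aware of an earlier polynomial separation between the two notions in Corollary 1.

## 8 Conclusion

We characterized the aperiodic semirings in which the gradient of AMC is as cheap as the count. They are exactly the semirings without a collapsing identity, and exactly those in which knowledge compilation is optimal. In all the others, inference has shortcuts that no circuit for the gradient can share. Our bounds concern circuits built from the semiring operations. An unconditional classification remains open for semirings whose integers cycle, such as finite fields.

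## Appendix

### Proofs for Section 3

*Proof of Lemma 1.* Write the collapsing identity as $P=Pq$, where $P=x_1\cdots x_r$. Let $c$ be the sum of the coefficients of $q$. Setting all variables to $1$ gives $c=1$ in $S$, so $c\ge1$.

Suppose first that $S$ is not idempotent. By aperiodicity, $c=1$ as an integer, so $q$ is a single monomial. Keep one variable of this monomial and set the others to $1$. This gives $x=x^{1+e}$ for some $e\ge1$. Hence (1) and (2) hold with $\omega=e$ and $k=0$. Moreover, $2=2^{1+e}$, so $2=3$ by aperiodicity.

Now let $S$ be idempotent, so that $2=3$ is immediate. Every monomial $\mu$ of $q$ satisfies $P\mu\le P$. Keeping one variable of some $\mu$ and setting the others to $1$ gives $x^{1+e}\le x$ for some $e\ge1$.

Let $h$ be any positive multiple of $e$. We have $P=Pq^{ch}$, and every term in the expansion of $q^{ch}$ uses some monomial $\mu$ at least $h$ times. Dropping the other factors by means of $P\mu'\le P$ gives
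$$P\le\sum_\mu P\mu^h .$$
If $x_i$ divides $\mu$, then $x^{1+e}\le x$ gives $P\mu^h\le Px_i^h\le P$. Therefore
$$P=P\,(x_1^h+\dots+x_r^h).$$
Taking $h=e$ and all variables equal gives $x^r=x^{r+e}$. So (1) and (2) hold with $\omega=re$ and $k=r-1$.

Finally, $2=3$ implies that $S$ is naturally ordered. Indeed, if $b=a+u$ and $a=b+v$, then
$$a=a+2u+2v=a+3u+2v=a+u=b .\qquad∎$$

### Proofs for Section 5

We prove the lower bound for Horn programs, so that it also covers unit propagation. A *program* is a set of rules $p_1\wedge\dots\wedge p_s\to p$ on atoms, with $s\ge0$. Cycles are allowed. Its *length* is the total number of atom occurrences in rule bodies. Let $A_i=\{j:A_{ij}=1\}$.

**Lemma 5.** *Consider a program with atoms $\mathrm{in}_j$ and $\mathrm{out}_i$. Suppose that, for every $D\subsetneq\mathbb Z_n$, the atom $\mathrm{out}_i$ is derivable from $\{\mathrm{in}_j:j\in D\}$ exactly when $A_i\subseteq D$. Then the program has length $\Omega(n^2/\log^5n)$.*

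*Proof.* All rows of $A$ have the same number of ones, so $K\le|A_i|<n$ for large $n$. We identify a set $D$ with its input atoms. For an atom $p$, define
$$U_p=\{i:p\text{ is derivable from }A_i\},$$
$$V_p=\{j:p\text{ is not derivable from }\mathbb Z_n\setminus\{j\}\}.$$
If $i\in U_p$ and $j\in V_p$, then $j\in A_i$. Thus $U_p\times V_p$ is an all-ones submatrix, and $|U_p|<K$ or $|V_p|<K$.

Fix an entry with $A_{ij}=1$, and a derivation tree of $\mathrm{out}_i$ from $A_i$. Every atom $p$ in this tree has $i\in U_p$. The root has $V_{\mathrm{out}_i}=A_i$, which contains $j$. If $j\in V_p$ for the head $p$ of a rule, then $j\in V_{p'}$ for some atom $p'$ in its body. We can therefore follow a path from the root to an input atom while keeping $j\in V_p$.

At the root, $|V_p|\ge K$. At an input atom, $|V_p|\le1$. So some step goes from a head $p$ with $|V_p|\ge K$ to a body atom $p'$ with $|V_{p'}|<K$. Charge $(i,j)$ to this occurrence of $p'$.

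We have $(i,j)\in U_p\times V_{p'}$ and $|U_p|<K$, so each occurrence is charged fewer than $K^2$ times. The length is thus at least the number of ones in $A$ divided by $K^2$. ∎

*Proof of Lemma 4.* Given $D$, set $y_j=0$ for $j\in D$ and $y_j=\tau$ otherwise. For every node $g$ and every $s\in T$, introduce an atom $[g,s]$, meaning that the value of $g$ is at most $s$. Use the following rules:

- the fact $[g,s]$, for a constant leaf $g$ with value $s$;
- the fact $[y_j,\tau]$ and the rule $\mathrm{in}_j\to[y_j,0]$;
- $[g_1,s_1]\wedge[g_2,s_2]\to[g,s_1\circ s_2]$, for a gate $g=g_1\circ g_2$;
- $[o_i,s]\to\mathrm{out}_i$, whenever $\theta\not\le s$.

By monotonicity, every derivable atom $[g,s]$ is true. By induction over the circuit, the atom that gives the exact value of each node is derivable. Hence $\mathrm{out}_i$ is derivable exactly when $\theta\not\le o_i$, that is, when $A_i\subseteq D$. The program has length $O(|T|^2)$ per gate, input and output, so Lemma 5 gives the bound. ∎

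### Proofs for Section 6

*Proof of Theorem 4.* Bova et al. (2014) prove that, for infinitely many $r$, there is a bounded-degree graph on $r$ vertices such that every DNNF for
$$g=\bigwedge_{\text{edges }ss'}(x_s\vee x_{s'})$$
has size $2^{\Omega(r)}$.

Introduce a pair of variables for each triple $(s,\beta,l)$, where $s$ is a vertex, $\beta\in\{0,1\}$ and $0\le l\le k$. There are $N=4(k+1)r$ variables. The *codeword* $M_x$ of $x\in\{0,1\}^r$ makes the pairs with $\beta=x_s$ false and all other pairs true. It has exactly $N/2$ true variables.

The models of $\phi$ are the codewords of the models of $g$, together with all interpretations that have fewer than $N/2$ true variables. The sum $E$ of the latter takes $O(N^2)$ gates by dynamic programming.

*Upper bound.* Let $X_{s,\beta}$ be the part of a codeword that belongs to vertex $s$ when $x_s=\beta$. Let $u_{s,\beta,l}$ be the product of the two negative literals of the pair $(s,\beta,l)$, and put
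$$e_{s,\beta}=\sum_lu_{s,\beta,l}^{\,\omega}.$$
By (2), $X_{s,\beta}\,e_{s,\beta}=X_{s,\beta}$. Orient the edges arbitrarily, and consider the circuit
$$E+\prod_s(X_{s,0}+X_{s,1})\prod_{\text{edges }ss'}(e_{s,1}+e_{s,0}\,e_{s',1}).$$

Expand the product into terms that consist of a codeword $M_x$ and factors $e_{s,\beta}$. Factors with $\beta=x_s$ can be deleted. If $g(x)=1$, exactly one term for $x$ has only such factors, and it equals $M_x$. If $g(x)=0$, there is no such term. Together with $E$, these terms sum to $f_\phi$.

By (1), every other term is a sum of expressions $M_x\prod_{w\in D}\bar w^{\,\omega}$, where $D$ is a set of at least two variables that are true in $M_x$. Write $M_x=W\prod_{w\in D}w$, and put
$$t_0=\prod_{w\in D}\bar w,\qquad t_w=w\prod_{w'\in D\setminus\{w\}}\bar w' .$$
Choose $h\ge0$ with $h+|D|\equiv1\pmod\omega$. Then $h+|D|-1$ is a positive multiple of $\omega$, so the expression equals $Wt_0^h\prod_{w\in D}t_w$. By Lemma 2, it is absorbed by $Wt_0+\sum_{w\in D}Wt_w$. As $|D|\ge2$, these are distinct interpretations with fewer than $N/2$ true variables. So the circuit computes $f_\phi$.

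*Lower bound.* We apply three standard DNNF operations (Darwiche 2001). First, smooth a given DNNF for $\phi$, which multiplies its size by $O(N)$. Second, keep at each disjunction only the children that attain its maximum number of true variables. The result represents exactly the codewords of the models of $g$. Third, keep one variable of each pair $(s,0,0)$, and forget all others by replacing their literals with true. This gives a DNNF for $g$, so the original size was $2^{\Omega(N)}$. ∎

*Proof of Corollary 1.* The constraint is the formula of Section 5.2 for Bool, where $k=0$. Take its circuit of size $O(n\log n)$ and introduce a variable for each gate. Add the clause $g\to g_1\vee g_2$ for a sum, the clauses $g\to g_1$ and $g\to g_2$ for a product, and a unit clause for the output. This is an encoding of the constraint.

Given a partial assignment, label the falsified literals with $0$ and all others with $1$. Unit propagation falsifies every gate of value $0$, unless it finds a conflict earlier. The output has value $0$ exactly when no model extends the assignment. So the encoding detects inconsistency.

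Now take any encoding that maintains domain consistency. Unit propagation on it is a Horn program with an atom for each literal. A clause of width $w$ needs length $O(w)$, if we add atoms stating that a prefix or a suffix of the clause is falsified.

For $D\subsetneq\mathbb Z_n$, the assignment $\{\bar y_j:j\in D\}$ extends to a model. It implies $\bar z_i$ exactly when $A_i\subseteq D$. Lemma 5 therefore applies with $\mathrm{in}_j=\bar y_j$ and $\mathrm{out}_i=\bar z_i$. ∎

*Proof of Theorem 5.* For a block $z$ of $n$ variables, the count of "$z_i$ is the first true variable" is
$$h_i(z)=z_i\prod_{j<i}\bar z_j\prod_{j>i}(z_j+\bar z_j).$$
At any labelling in $\mathbb F_2$, at most two of the $h_i$ are nonzero. Indeed, three such indices $i<j<i'$ would force $z_j+\bar z_j=z_j=\bar z_j=1$.

Encode the input CNF by its clause–literal incidence bits $y$, padding it with tautological clauses if necessary. For $x\in\{0,1\}^m$, let $g_x$ be the count, over the variables $y$, of the statement "$x$ satisfies the CNF encoded by $y$". This statement is a conjunction of disjunctions on disjoint sets of variables. So the value of $g_x$ is computable in polynomial time from $x$ and the labels.

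Fix an integer $t>1/\varepsilon$. We may assume that $t$ divides $m$, by adding variables that are fixed by unit clauses. Put $n=2^{m/t}$, and read $x$ as a tuple $(i_1,\dots,i_t)\in\{1,\dots,n\}^t$. Let $X_x$ be the monomial of the assignment $x$ on $m$ new variables. For $0\le s\le t$, the polynomial
$$f_s=\sum_xX_x\,g_x\prod_{l=1}^sh_{i_l}(z^l)$$
is the count of a formula $\phi_s$ on $O(n)$ variables.

At any labelling, at most $2^t$ terms of $f_t$ are nonzero. A Boolean circuit can compute all $h_i(z^l)$ by prefix and suffix products, locate the nonzero ones, and evaluate the corresponding terms. Hence $L_{\mathbb F_2}(\phi_t)\le n\,m^{O(1)}$.

Label the positive literals of the block $z^s$ with $0$ and its negative literals with $1$. Then $\partial h_i/\partial z^s_j$ is $1$ if $i=j$ and $0$ otherwise. Summing these $n$ gradient entries of $f_s$ gives $f_{s-1}$, so
$$L_{\mathbb F_2}(\phi_{s-1})\le O(n^\delta)\,L_{\mathbb F_2}(\phi_s)+n .$$
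After $t$ steps,
$$L_{\mathbb F_2}(\phi_0)\le n^{\delta t+1}m^{O(1)}=O(2^{(\delta+\varepsilon)m}).$$
Finally, label all literals of the $m$ new variables with $1$, and the literals of $y$ with their truth values. Then $f_0$ is the parity of the model count of the input CNF. ∎
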